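# The Cost of Unknown Noise Features in Planted Matching: A Doubly Logarithmic Exponent and Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-robust optimal transport (FROT) was introduced to match two point sets when most features are noise and no labelled pairs are available. We study the cost of this task in a planted model. Two sets of $n$ points are related by a hidden permutation and described by $L$ independent feature groups, where $\log L=n^{o(1)}$. An unknown set of groups, of known size $k$, is correlated across true pairs. The joint law is fixed and known, has maximal correlation below one, and satisfies a moment condition. Let $\Delta=\max\{L/k^2,3\}$, and let $\kappa-1$ be the $\chi^2$-information of one informative group.

Whenever an observer who is told the informative groups could match a constant fraction of the points, our algorithm finds exactly these groups, with high probability, in time $n^2L^{\log_\kappa\log\Delta+O(1)}$. This is polynomial for $k\ge\varepsilon\sqrt L$ with any fixed $\varepsilon>0$, and at most $n^2L^{O(\log\log L)}$ in general. For large $\Delta$, statistical query algorithms that sum over single groups, as FROT does, need $n^{\Theta(\log\Delta)}$ queries even to detect the signal. The lower bound persists for queries that combine up to $\log_\kappa\log\Delta$ groups, and this order is asymptotically sharp for detection. Its proof rests on a hypercontractive inequality for cycle weights on the symmetric group.

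## 1 Introduction

Optimal transport (OT) is a standard tool for putting two point sets in correspondence. In high dimension it is fragile, because many irrelevant features can drown the few that identify a match. In semantic correspondence, where the feature groups are layers of a network, the usual remedy is to choose layers on a validation set of labelled pairs [3, 4].

Petrovich et al. [1] proposed FROT, which needs no such labels. It alternates between computing a transport plan and reweighting the groups by their cost under that plan. Their theory covers metric properties and convergence of the optimization. It leaves the underlying question open: when can the useful groups and the matching be found together without labels, and at what computational price?

We study this question in the database alignment model [6, 7], with one change: only $k$ of the $L$ groups are correlated, and we are not told which. There are three obvious approaches.

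- Summing over all groups gives a true pair an advantage of order $k$, against fluctuations of order $\sqrt{L\log n}$ among its competitors. This suits only $k\gtrsim\sqrt{L\log n}$.
- Guessing enough groups to determine the matching takes $L^{\Theta(\log n)}$ trials.
- Guessing enough labelled pairs to determine the groups takes $n^{\Theta(\log L)}$ trials.

In this paper, we show that far less guessing is needed. Our results assume independent groups, a fixed known law satisfying (A1) below, and $\log L=n^{o(1)}$. They are governed by

$$\Delta=\max\{L/k^2,\,3\},\qquad D_*=\log_\kappa\log\Delta .$$

First, if $k$ is known and $k/\log\log L\to\infty$, the informative groups can be recovered exactly in time $O(n^2L^{D_*+C})$ (Theorem 5). This covers every $k$ for which matching is possible, so unknown noise features asymptotically cost nothing in accuracy (Corollary 10).

Second, for large $\Delta$, statistical queries that combine at most $D_*$ groups learn nothing until $n^{\Omega(\log\Delta)}$ of them have been made (Theorem 7). For detection, both this exponent and the order $D_*$ are tight, the former up to a constant factor and the latter to first order (Proposition 8). When $n$ and $L$ are polynomially related, the exponent of our algorithm is therefore logarithmic in the best exponent available to queries on single groups.

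The double logarithm has a simple source. A plan computed from $h$ informative groups may match almost no points, yet for testing other groups it is worth about $\kappa^h$ labelled pairs. In turn, $m$ labelled pairs remove all but an $e^{-cm}$ fraction of the noise groups. Once well under $k^2$ noise groups survive, the survivors yield a better plan, and the process sustains itself. It is thus enough to guess $h$ groups with $\kappa^h\asymp\log\Delta$.

## 2 Background

**Feature-robust optimal transport:** We observe $x_1,\dots,x_n$ and $y_1,\dots,y_n$, split into groups as $x_i=(x_i^{(1)},\dots,x_i^{(L)})$ and likewise for $y_j$. Group $\ell$ has a cost matrix $C_\ell$. FROT minimizes $\max_\ell\langle\Pi,C_\ell\rangle$ over transport plans $\Pi$. Each step of its Frank–Wolfe solver reads the data through

$$M_\Pi=\frac{\sum_\ell e^{\langle\Pi,C_\ell\rangle/\eta}\,C_\ell}{\sum_\ell e^{\langle\Pi,C_\ell\rangle/\eta}}. \tag{1}$$

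**Planted model:** Let $P$ be a law on a product space, with marginals $P_x$ and $P_y$. Independently draw a uniform permutation $\sigma$ of $[n]$ and a uniform $k$-subset $S\subseteq[L]$. Given these, the pairs $(x_i^{(\ell)},y_{\sigma(i)}^{(\ell)})$ are independent over $i$ and $\ell$. Their law is $P$ if $\ell\in S$ (an *informative* group) and $P_x\otimes P_y$ otherwise (a *noise* group). We call $(i,\sigma(i))$ a *true pair*. Neither sample alone carries any information about $S$.

**Standing assumptions:** Let $K=dP/d(P_x\otimes P_y)$. Let $1=s_0\ge s_1\ge\cdots$ be the singular values of the integral operator with kernel $K$, so that $s_1$ is the maximal correlation of $P$. Put

$$\kappa=\int K^2\,d(P_x\otimes P_y)=\sum_{r\ge0}s_r^2 .$$

Throughout, we assume the following.

- **(A1)** $P$ is fixed, $0<s_1<1$, and $J:=\kappa^{-1}\int K^2\log(1+K)\,d(P_x\otimes P_y)<\infty$ with $\kappa<\infty$.
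- **(A2)** $L\to\infty$ and $\log n/\log\log L\to\infty$.

Algorithms know $P$ and $k$. Arithmetic operations and evaluations of fixed functions such as $K$ have unit cost. Constants $c,C,C_0,\dots$ are positive and depend only on $P$.

## 3 Proposed Method

The proofs of the numbered statements follow the references.

### 3.1 Transport Plans as Validation Sets

Since $P\ne P_x\otimes P_y$, there are sets $A_x,A_y$ with $\rho:=P(A_x\times A_y)-P_x(A_x)P_y(A_y)>0$. Let $f$ and $g$ be their centered indicators. The *score* of group $\ell$ under a matrix $\Pi$ is

$$Z_\ell(\Pi)=\sum_{i,j}\Pi_{ij}\,f(x_i^{(\ell)})\,g(y_j^{(\ell)}).$$

This equals $-\langle\Pi,C_\ell\rangle$ for the cost $-f(x)g(y)$. FROT favors groups of high cost, whereas we keep groups of low cost.

**Definition 1.** An *$m$-plan* is a nonnegative $n\times n$ matrix $\Pi$ with row and column sums at most $1$ and $\|\Pi\|_F^2\le m$. It is *good* if $\sum_i\Pi_{i\sigma(i)}\ge m$. Group $\ell$ *passes* the $m$-plan if $Z_\ell(\Pi)\ge\rho m/2$.

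The indicator matrix of $m$ labelled pairs is a good $m$-plan. Every good $m$-plan has comparable testing power.

**Lemma 2.** *Let $c_0=\rho^2/528$. Fix $\sigma$, $S$ and an $m$-plan $\Pi$. A noise group passes with probability at most $e^{-c_0m}$. If $\Pi$ is good, an informative group fails with probability at most $e^{-c_0m}$.*

We build plans by a single normalization step. For a nonnegative matrix $w$ with row sums $w_{i+}$ and column sums $w_{+j}$, define

$$[\mathrm{Plan}_m(w)]_{ij}=\min\Big\{1,\frac{\sqrt m}{\|w\|_F}\Big\}\cdot\frac{w_{ij}}{1+w_{i+}+w_{+j}},$$

with $\mathrm{Plan}_m(0)=0$. This is always an $m$-plan. Put

$$\xi=\sum_iw_{i\sigma(i)},\qquad \zeta=\sum_iw_{i\sigma(i)}\big(1+w_{i+}+w_{+\sigma(i)}\big).$$

By the Cauchy–Schwarz inequality, $\mathrm{Plan}_m(w)$ is good whenever

$$\xi^2/\zeta\ \ge\ \max\{m,\ \sqrt m\,\|w\|_F\}. \tag{2}$$

For a set $T$ of groups, called an *anchor*, let $K^T_{ij}=\prod_{\ell\in T}K(x_i^{(\ell)},y_j^{(\ell)})$. For $I\subseteq[n]$, define $\mathrm{Anchor}_m(T,I)=\mathrm{Plan}_m(w)$, where

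$$w_{ij}=\frac{K^T_{ij}}{n+K^T_{ij}}\,\mathbf 1\{i,j\in I\}.$$

**Lemma 3.** *Fix $\sigma$, $S$ and $T\subseteq S$ with $|T|=h$. Suppose that $I\times I$ contains at least $n/5$ true pairs. If $m\ge1$, $0<\delta<1$, $2hJ\le\log n$ and $\kappa^h\ge10^7\delta^{-3}m$, then $\mathrm{Anchor}_m(T,I)$ is good with probability at least $1-3\delta$.*

### 3.2 Optimization

Split $[n]$ into halves $I_0$ and $I_1$, and call $I_b\times I_b$ *block $b$*. One refinement step selects groups on one block and builds a new plan on the other.

Its inputs are an $m$-plan $\Pi$ supported on block $b$, a set $\mathcal B$ of groups, and numbers $a>0$ and $m'\ge1$. Let $A$ be the set of groups in $\mathcal B$ that pass $\Pi$, and put $u=10^5m'$. Define $\mathrm{Refine}_{m'}(\Pi,\mathcal B,a)=\mathrm{Plan}_{m'}(w)$, where

$$w_{ij}=\frac un\,\mathbf 1\{i,j\in I_{1-b}\}\;\mathbf 1\Big\{\sum_{\ell\in A}f(x_i^{(\ell)})g(y_j^{(\ell)})\ge\frac{\rho a}2\Big\}.$$

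**Lemma 4.** *Fix $\sigma$, $S$, $\mathcal B$ and a good $m$-plan $\Pi$ supported on block $b$. Suppose that block $1-b$ contains at least $n/5$ true pairs, that $a\le|S\cap\mathcal B|\le3a$, and that*

$$u\le\frac n2,\qquad e^{-c_0m}\le\frac\rho{48},\qquad \frac{\rho^2a^2}{30\,(2a+Le^{-c_0m})}\ge\log(4u). \tag{3}$$

*Then $\mathrm{Refine}_{m'}(\Pi,\mathcal B,a)$ is good with probability at least $1-C(1/a+u^2/n)$.*

For a sufficiently large constant $C_0$, set

$$m_0=C_0\log\Delta,\qquad m_t=\min\{m_{t-1}^2,(\log L)^2\},\qquad a_t=k2^{-t-3},\qquad h=\lceil\log_\kappa(10^{10}m_0)\rceil .$$

Let $t_*$ be the first $t\ge1$ with $m_t=(\log L)^2$.

> **Algorithm 1.** Anchored feature selection.
>
> 1. Independently assign each group to one batch $\mathcal B_{\omega,t}$, where $\omega\in\{0,1\}$ and $t\ge0$, choosing $\mathcal B_{\omega,t}$ with probability $2^{-t-2}$. Call $\omega$ the *side* of the group. Set $\widehat S=\emptyset$.
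> 2. For each $\omega$ and each $T\subseteq\mathcal B_{\omega,0}$ of size $h$:
>    - Set $\Pi_0=\mathrm{Anchor}_{m_0}(T,I_0)$.
>    - For $t=1,\dots,t_*$, set $\Pi_t=\mathrm{Refine}_{m_t}(\Pi_{t-1},\mathcal B_{\omega,t},a_t)$, an $m_t$-plan on block $t\bmod 2$.
>    - Add to $\widehat S$ every group of side $1-\omega$ that passes $\Pi_{t_*}$.
> 3. Return $\widehat S$.

**Theorem 5.** *Assume (A1), (A2) and $k/\log\log L\to\infty$. Algorithm 1 runs in time $O(n^2L^{D_*+C})$ and returns $\widehat S=S$ with probability $1-o(1)$.*

### 3.3 Query Complexity

Let $\mathbb E_\sigma$ denote expectation given $\sigma$, averaged over $S$. Let $\mathbb E_0$ and $\mathrm{sd}_0$ denote expectation and standard deviation under the *null law*, in which all $L$ groups are noise.

**Definition 6.** A statistic $F$ has *order at most $D$* if it is a sum of functions, square-integrable under the null law, each depending on at most $D$ groups. A *query* $F$ may be answered by any number within $\Delta^{-1/4}\mathrm{sd}_0(F)$ of its mean. This mean is $\mathbb E_\sigma F$ in the planted model and $\mathbb E_0F$ under the null law. *Detection* is the task of distinguishing these two cases.

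Each summand may be an arbitrary function of all $2n$ entries of its groups. The sums in (1) have order one when the cost is bounded. Order-one algorithms thus include FROT and other reweighting rules of the same form, under the usual statistical query idealization that replaces a sum by an approximation to its mean.

**Theorem 7.** *Assume (A1) and (A2). There are constants $c$ and $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$. Consider an adaptive randomized algorithm that makes at most $n^{c\log\Delta}$ queries, in either of these settings:*

*(a) Every query has order at most $D_*$.*

*(b) The density $K$ is bounded above and away from zero. The algorithm is shown the full data of at most $c\log\log\Delta$ additional informative groups, and every query has order at most $c\log\log\Delta$.*

*Let the oracle answer $\mathbb E_0F$ whenever that answer is valid. Then, with probability $1-o(1)$, it does so for every query. Consequently the algorithm fails at detection, and for every fixed $\varepsilon>0$ it matches $\varepsilon n$ points correctly with probability $o(1)$.*

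Part (b) addresses the strategy of Algorithm 1 itself. For such densities, an anchor much smaller than ours does not start the process, even if it is supplied for free. Part (a) is tight in both parameters.

**Proposition 8.** *Assume (A1), (A2) and $k/\log\log L\to\infty$. Fix $\varepsilon>0$, and let $\Delta$ exceed a constant depending on $P$ and $\varepsilon$. Detection is possible with $n^{C\log\Delta}$ queries of order one. It is also possible with one query of order $\lceil(1+\varepsilon)D_*\rceil$.*

The main tool for Theorem 7 is an inequality on permutations. Call a law $\pi$ on permutations of $[n]$ *$B$-flat* if

$$\pi\big(\sigma(i)=j\ \big|\ \sigma|_U\big)\le\frac B{n-|U|}\qquad\text{for all }U\subset[n],\ i\notin U,\ j\in[n].$$

The uniform law is $1$-flat.

**Theorem 9.** *Fix $\vartheta\in(0,1)$. Let $n\ge n_0(\vartheta)$ and $1\le a,B\le n^{1/10}$. Let $\sigma,\sigma'$ be independent with a $B$-flat law $\pi$. For every set $E$ with $\pi(E)>0$,*

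$$\mathbb E\Big[\prod_{\gamma}\big(1+a\vartheta^{|\gamma|}\big)\ \Big|\ \sigma,\sigma'\in E\Big]\le2\exp\Big(\frac{16aB}{1-\vartheta}\Big)\,\pi(E)^{-10\log(1+2a)/\log n},$$

*where $\gamma$ runs over the cycles of $\sigma'\sigma^{-1}$.*

The important feature is the factor $1/\log n$ in the exponent. Conditioning on any event of probability $n^{-m}$ has roughly no more effect than revealing $O(m)$ true pairs.

### 3.4 Application: Correspondence without Validation Data

Given $\widehat S$, let $\widehat\sigma$ solve the assignment problem with cost $-\sum_{\ell\in\widehat S}\log K(x_i^{(\ell)},y_j^{(\ell)})$. This takes $O(n^2L+n^3)$ further operations.

**Corollary 10.** *Assume (A1) and (A2).*

*(a) If $k\ge\frac12\log_\kappa n$, then with probability $1-o(1)$, $\widehat\sigma$ is a maximum likelihood matching for an observer who knows $S$.*

*(b) If $k\le\frac12\log_\kappa n$, then for every fixed $\varepsilon>0$, any estimator matches $\varepsilon n$ points correctly with probability $o(1)$, even if it knows $S$.*

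Maximum likelihood maximizes the probability of exact recovery. Hence, for every $k$, not knowing $S$ lowers that probability by only $o(1)$.

## 4 Related Work

**Robust OT:** Subspace robust distances [2] and FROT [1] choose the directions or groups in which two samples differ most. The spiked transport model [5] studies distributions that differ in an unknown subspace. In our model, informative and noise groups have the same marginals, and the signal lies only in the hidden pairing.

**Planted matching:** With known informative features, recovery thresholds are given in [6, 7], and separation rates for feature matching in [8]. Detection from shuffled samples is studied in [9–12]. That literature identifies the role of the $\chi^2$-information and contains the cycle formula (6) below. Recent work allows an unknown rotation [13] or an unknown linear dependence [14]. We know of no earlier published analysis of the running time when the correlated features form an unknown sparse set.

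**Algorithmic ideas:** Guessing a few planted elements to amplify a signal comes from the planted clique algorithm of Alon, Krivelevich and Sudakov [15]. Repeated filtering with fresh randomness is used by Dekel, Gurel-Gurevich and Peres [16]. There, each guessed vertex removes a constant fraction of the noise. Here, Lemmas 2 and 3 make the effect doubly exponential. Lemma 2 is a Hanson–Wright inequality, proved by the decoupling method of [17].

**Lower bounds:** We use the average-correlation method for statistical queries [18, 19]. Queries on several samples appear in [20, 21], and our order is the coordinate degree of [22, 23], with one group per coordinate. Noisy parity is an earlier, algebraic example in which an algorithm beats the statistical query bound [20]. The proof of Theorem 9 adapts the two-function induction for hypercontractivity [24]. Its one-step estimate is a relative of the inequalities for small atoms in [25]. Other hypercontractive inequalities on the symmetric group appear in [26].

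## 5 Examples

**Gaussian groups:** Let each group consist of $d_0$ independent pairs of standard normal coordinates with correlation $r$, where $0<|r|<1$. Then (A1) holds and $\kappa=(1-r^2)^{-d_0}$. By [7], maximum likelihood with known $S$ is exact with high probability if the mutual information $\frac k2\log\kappa$ exceeds $2\log n$ by a diverging amount. Under (A2), Corollary 10 gives the same guarantee for unknown $S$.

**Binary groups:** For uniform signs with correlation $r$, where $0<|r|<1$, we have $K(x,y)=1+rxy$ and $\kappa=1+r^2$. Both parts of Theorem 7 apply.

For either example with $n=L$, the results are as follows.

| Informative groups $k$ | Time of Algorithm 1 | Order-one queries for detection |
|---|---|---|
| $\varepsilon\sqrt L$, for small fixed $\varepsilon$ | $L^{O(\log\log(1/\varepsilon))}$ | $L^{\Theta(\log(1/\varepsilon))}$ |
| $\sqrt L/\log L$ | $L^{O(\log\log\log L)}$ | $L^{\Theta(\log\log L)}$ |
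| $\log L\le k\le L^{0.49}$ | $L^{O(\log\log L)}$ | $L^{\Theta(\log L)}$ |

With $n=L^{\log\log L}$ and $k=L^{1/3}$, the algorithm runs in time polynomial in the input size, while every algorithm of bounded order needs superpolynomially many queries.

## 6 Conclusion

In the planted model under (A1) and (A2), validation data can be replaced by computation with no asymptotic loss of accuracy. The exponent of the running time is $\log_\kappa\log\Delta+O(1)$. To first order, the same quantity is the order at which the query complexity of detection collapses to a single query.

The lower bounds hold for the query model, not for arbitrary algorithms. Our constants are not optimized for practical use. Dependent groups and an unknown law $P$ remain open.

## Proof of Lemma 2

Relabel the $y_j$ so that $\sigma$ is the identity. Write $f_i=f(x_i^{(\ell)})$, $g_i=g(y_i^{(\ell)})$ and $Z=Z_\ell(\Pi)$. The pairs $(f_i,g_i)$ are independent, and their entries are centered and lie in $[-1,1]$. The mean of $Z$ is $0$ for a noise group and $\rho\sum_i\Pi_{ii}$ for an informative group. It suffices to bound each one-sided deviation of size $\rho m/2$.

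Write $Z-\mathbb EZ=Z'+Z''$, where $Z'$ is the centered diagonal part. Hoeffding's lemma gives $\mathbb Ee^{\theta Z'}\le e^{\theta^2m/2}$.

For a uniformly random $V\subseteq[n]$,

$$Z''=4\,\mathbb E_V\sum_{i\in V,\,j\notin V}\Pi_{ij}f_ig_j .$$

Given $V$, the vectors $(f_i)_{i\in V}$ and $(g_j)_{j\notin V}$ are independent. By Hoeffding's lemma, replacing each in turn by a standard Gaussian vector can only increase the moment generating function. Let $\lambda_r$ be the singular values of the submatrix of $\Pi$ on $V\times V^c$. They satisfy $\lambda_r\le1$, by the bounds on row and column sums, and $\sum_r\lambda_r^2\le m$. Jensen's inequality therefore gives, for $|\theta|\le1/8$,

$$\mathbb Ee^{\theta Z''}\le\max_V\prod_r(1-16\theta^2\lambda_r^2)^{-1/2}\le e^{16\theta^2m}.$$

By Cauchy–Schwarz, $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{33\theta^2m}$ for $|\theta|\le1/16$. Chernoff's bound with $\theta=\pm\rho/132$ gives $e^{-\rho^2m/528}$. ∎

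## Proof of Lemma 3

Let $R$ have the law of $K^T_{ij}$ at a true pair, and put $\mu=n\,\mathbb E[R/(n+R)]$. Tilting this law by $R/\kappa^h$ makes the $h$ groups independent with density $K^2/\kappa$. Under the tilted law, $\log^+R$ has mean at most $hJ\le\frac12\log n$, so $R\le n$ with probability at least $1/2$. Hence

$$\mu\ge\tfrac12\,\mathbb E[R\,\mathbf 1\{R\le n\}]\ge\kappa^h/4\ge2\cdot10^6\,\delta^{-3}m. \tag{4}$$

We bound the three quantities in (2).

The sum $\xi$ has independent terms in $[0,1]$, and its mean lies in $[\mu/5,\mu]$. By Chebyshev's inequality, $\xi\ge\mu/10$ except with probability $20/\mu\le\delta$.

Condition on the data of the true pair $(i,\sigma(i))$. Every other entry of $w$ in its row or column has conditional mean at most $1/n$, because $w_{ij}\le K^T_{ij}/n$ and $K$ integrates to one in each variable. Thus $w_{i+}$ and $w_{+\sigma(i)}$ have conditional means at most $2$, and $\mathbb E\zeta\le5\mu$.

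At a false pair, a change of measure gives $\mathbb Ew_{ij}^2\le\mathbb E[w_{ij}K^T_{ij}]/n\le\mu/n^2$. The true pairs contribute at most $\mu$ in total, so $\mathbb E\|w\|_F^2\le2\mu$.

By Markov's inequality, with probability at least $1-3\delta$ we have $\xi^2/\zeta\ge\delta\mu/500$ and $\|w\|_F^2\le2\mu/\delta$. Together with (4), these bounds imply (2). ∎

## Proof of Lemma 4

**The selected groups.** Groups pass independently. By Lemma 2 and (3), the expected number of informative groups in $\mathcal B$ that fail is at most $\rho a/16$. The expected number of noise groups that pass is at most $Le^{-c_0m}$. Put $A^+=A\cup(S\cap\mathcal B)$. By Chebyshev's inequality, except with probability $C/a$,

$$|A^+\setminus A|\le\rho a/8,\qquad|A^+|\le4a+2Le^{-c_0m}. \tag{5}$$

**Removing the dependence.** A true pair may straddle the two halves, so $A$ can depend on the data used in block $1-b$. The set $A^+$ does not. It is determined by the entries of noise groups with indices in $I_b$, and these are independent of all entries with indices in $I_{1-b}$.

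Condition on a value of $A^+$ satisfying the second bound in (5). For $i,j\in I_{1-b}$, let

$$\Sigma_{ij}=\sum_{\ell\in A^+}f(x_i^{(\ell)})g(y_j^{(\ell)}).$$

This is a sum of independent terms in $[-1,1]$. Its mean is at least $\rho a$ at a true pair and is zero at a false pair. By Hoeffding's inequality and (3), a one-sided deviation of $3\rho a/8$ has probability at most

$$\exp\Big(-\frac{9\rho^2a^2}{128\,|A^+|}\Big)\le\frac1{4u}.$$

Within block $1-b$, let $N_1$ count the true pairs with $\Sigma_{ij}\ge5\rho a/8$, and let $N_0$ count the false pairs with $\Sigma_{ij}\ge3\rho a/8$. Then $\mathbb EN_1\ge3n/20$, $\operatorname{Var}N_1\le n$ and $\mathbb EN_0\le n^2/(4u)$. The indicator of a false pair involves the data of only two true pairs. It is therefore independent of all but $4n$ of the indicators, and $\operatorname{Var}N_0\le4n^3$. Except with probability $Cu^2/n$, we obtain

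$$N_1\ge n/10,\qquad N_0\le n^2/(2u).$$

**The new plan.** By a union bound, we may assume these two bounds together with (5). The sum over $A$ differs from $\Sigma_{ij}$ by at most $\rho a/8$ at every pair. So $w$ is nonzero on at least $n/10$ true pairs, and on at most $N_0+n\le n^2/u$ pairs in all. It follows that

$$\xi\ge\frac u{10},\qquad\sum_{i,j}w_{ij}\le n,\qquad\|w\|_F^2\le u,\qquad\zeta\le\xi+\frac{2u}n\sum_{i,j}w_{ij}\le\xi+2u.$$

Hence $\xi^2/\zeta\ge u/210$. Since $u=10^5m'$, condition (2) holds for $m'$. ∎

## Proof of Theorem 5

**Running time.** We have $h\le D_*+C$, and so $h=O(\log\log L)$. There are at most $L^h$ anchors, and each requires $O(n^2L)$ operations.

**Parameters.** Take $C_0\ge2/c_0$, and take $L$ large enough that $m_0<(\log L)^2$. For $1\le t\le t_*$,

$$2^t\le m_0^{2^{t-1}}=m_{t-1}\le(\log L)^2.$$

If $k\le L^{1/4}$, then $m_0\ge\log L$, so $t_*=1$ and $a_{t_*}=k/16$. Otherwise $a_{t_*}\ge L^{1/4}/(8\log^2L)$. In both cases $a_{t_*}/\log\log L\to\infty$.

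We check (3) in round $t$, where $m=m_{t-1}$, $a=a_t$ and $u=10^5m_t$. The first inequality follows from (A2). The second holds for large $C_0$, since $m\ge C_0$. For the third, its left side is at least

$$\frac{\rho^2}{30}\min\Big\{\frac a4,\ \frac{a^2e^{c_0m}}{2L}\Big\}.$$

The first term suffices because $\log(4u)=O(\log\log L)$. For the second, use $2^t\le m$ and $L/k^2\le\Delta\le e^{c_0m/2}$ to get

$$\frac{a^2e^{c_0m}}L\ge\frac{e^{c_0m/2}}{64m^2}.$$

Since $u\le10^5m^2$ and $m\ge C_0$, this also suffices when $C_0$ is large.

**No noise group is selected.** Condition on $\sigma$, $S$ and the batches. Every final plan is a $(\log L)^2$-plan that is independent of the groups it tests. By Lemma 2, the probability of any false selection is at most $L^{h+1}e^{-c_0(\log L)^2}=o(1)$.

**Every informative group is selected.** The number of true pairs in each block is hypergeometric with mean $n/4+O(1)$. The count $|S\cap\mathcal B_{\omega,t}|$ is binomial with mean $2a_t$, and $\sum_{t\le t_*}1/a_t\le2/a_{t_*}=o(1)$. By Chebyshev's inequality, we may assume that both blocks contain at least $n/5$ true pairs, and that $a_t\le|S\cap\mathcal B_{\omega,t}|\le3a_t$ for both $\omega$ and all $t\le t_*$.

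Fix $\omega$. The batch $\mathcal B_{\omega,0}$ contains at least $\lfloor k/(8h)\rfloor\to\infty$ disjoint informative anchors. By Lemma 3 with $\delta=1/10$, they independently give good plans with probability at least $0.7$ each. With probability $1-o(1)$ one of them does, and we follow the first such anchor.

This choice depends only on the data in $\mathcal B_{\omega,0}$. Each later round uses a fresh batch, so Lemma 4 applies conditionally on the earlier rounds. The probability that some round fails is at most

$$C\sum_{t=1}^{t_*}\Big(\frac1{a_t}+\frac{(\log L)^4}n\Big)=o(1).$$

If the final plan is good, all informative groups of side $1-\omega$ pass it, except with probability $Le^{-c_0(\log L)^2}$. Applying this to both sides completes the proof. ∎

## Proof of Theorem 9

### One step

Let $0<\epsilon\le1$ and $p=1+\epsilon$. Let $\mu$ be a probability vector with entries at most $\beta$. For a nonnegative vector $\phi$, put

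$$Q_\mu(\phi)=\Big(\sum_v\mu_v\phi_v\Big)^2+a\sum_v\mu_v^2\phi_v^2,\qquad\|\phi\|_p^p=\sum_v\mu_v\phi_v^p .$$

Trivially $Q_\mu(\phi)\le(1+a)\|\phi\|_p^2$.

*Claim. If $a\sqrt\beta\le\epsilon$ and $\beta^{-\epsilon/2}\ge1+2a$, then $Q_\mu(\phi)\le(1+8a\beta)\|\phi\|_p^2$.*

Normalize so that $\sum_v\mu_v\phi_v=1$. Let $\psi(x)=x^p-px+\epsilon$, which is nonnegative by convexity. We show that for each $v$, with $x=\phi_v$,

$$a\mu_vx^2\le8a\beta x+\psi(x).$$

This is clear for $x\le8$. For $x>8$ we have $x^\epsilon-1\ge\epsilon\log x\ge2\epsilon$, and hence $\psi(x)\ge x(x^\epsilon-1)/2$. It remains to see that $a\mu_vx\le(x^\epsilon-1)/2$.

- If $x\le\beta^{-1/2}$, the left side is at most $a\sqrt\beta\le\epsilon$, and the right side is at least $\epsilon$.
- If $x>\beta^{-1/2}$, the left side is at most $a$, since $\mu_vx\le1$, and the right side is at least $a$.

Multiplying by $\mu_v$ and summing gives $Q_\mu(\phi)\le8a\beta+\|\phi\|_p^p$. As $\|\phi\|_p\ge1$ and $p\le2$, the claim follows.

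Now set $\epsilon=5\log(1+2a)/\log n$. For large $n$ we have $n^{-1/10}\le\epsilon\le1$. If $N\ge\sqrt n$, then $\beta=B/N\le n^{-2/5}$ meets both conditions of the claim. Define

$$\lambda_N=\begin{cases}1+8aB/N,&N\ge\sqrt n,\\1+a,&N<\sqrt n.\end{cases}$$

Let $v,v'$ be independent, with laws $\mu,\mu'$ whose atoms are at most $B/N$. By Cauchy–Schwarz,

$$\mathbb E\big[\phi_v\phi'_{v'}(1+a\mathbf 1\{v=v'\})\big]\le\sqrt{Q_\mu(\phi)\,Q_{\mu'}(\phi')}\le\lambda_N\|\phi\|_{L^p(\mu)}\|\phi'\|_{L^p(\mu')}. \tag{$*$}$$

### Revealing the permutations

For each $i$, draw an arc $\sigma(i)\to\sigma'(i)$ labelled $i$. These arcs form the cycles of $\sigma'\sigma^{-1}$. Fix $U\subseteq[n]$, and let $\mathrm{cyc}_U$ count the cycles all of whose labels lie in $U$. Reveal the arcs labelled by $U$ in a fixed order.

Before step $t$, the revealed arcs form some cycles and $N=n-t+1$ directed paths, where an isolated vertex counts as a path. The next arc runs from the last vertex of a path $v$ to the first vertex of a path $v'$. It closes a cycle exactly when $v=v'$. Given the past, $v$ and $v'$ are independent, and flatness bounds their atoms by $B/N$.

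Let $\Phi_t^p$ be the conditional probability that $\sigma\in E$, given its first $t$ revealed values. Define $\Phi'_t$ in the same way for $\sigma'$. Given the past, $\Phi_t$ is a function of $v$ with $L^p$ norm $\Phi_{t-1}$, and similarly for $\Phi_t'$. So $(*)$ gives

$$\mathbb E\big[\Phi_t\Phi'_t\,(1+a\mathbf 1\{v=v'\})\ \big|\ \text{past}\big]\le\lambda_N\,\Phi_{t-1}\Phi'_{t-1}.$$

After the last step, the conditional probability that both permutations lie in $E$ is $(\Phi_{|U|}\Phi'_{|U|})^p\le\Phi_{|U|}\Phi'_{|U|}$. Iterating, we obtain

$$\mathbb E\big[\mathbf 1\{\sigma,\sigma'\in E\}(1+a)^{\mathrm{cyc}_U}\big]\le\pi(E)^{2/p}\prod_{N=n-|U|+1}^n\lambda_N .$$

### Averaging over $U$

Put each label in $U$ independently with probability $\vartheta$. Distinct cycles have disjoint labels, so

$$\mathbb E_U(1+a)^{\mathrm{cyc}_U}=\prod_\gamma\big(1+a\vartheta^{|\gamma|}\big).$$

If $|U|\le(1+\vartheta)n/2$, every $N$ in the product is at least $(1-\vartheta)n/2\ge\sqrt n$. In that case $\prod\lambda_N\le\exp(16aB/(1-\vartheta))$.

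The opposite event has probability at most $e^{-(1-\vartheta)^2n/2}$, and we always have $\prod\lambda_N\le\exp(9aB\sqrt n)\le\exp(9n^{7/10})$. For large $n$, this event contributes at most $1$ to $\mathbb E_U\prod\lambda_N$.

Finally, divide by $\pi(E)^2$ and use $2/p\ge2-2\epsilon$. ∎

## Proof of Theorem 7

**Correlations.** Given $\sigma$, the likelihood ratio of one informative group is $\mathcal L_\sigma=\prod_iK(x_i,y_{\sigma(i)})$. Let $\mathsf K$ be the operator with kernel $K$. In $\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]$, each cycle $\gamma$ of $\sigma'\sigma^{-1}$ contributes $\operatorname{tr}\big((\mathsf K^*\mathsf K)^{|\gamma|}\big)$. This gives the known formula

$$G(\sigma,\sigma'):=\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]=\prod_\gamma\sum_{q\ge0}s_q^{2|\gamma|}. \tag{6}$$

Put $\vartheta=s_1^2$. The factor of $\gamma$ is at most $1+(\kappa-1)\vartheta^{|\gamma|-1}$. By convexity, its $r$-th power is at most $1+(\kappa^r/\vartheta)\vartheta^{|\gamma|}$ for $r\ge1$.

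Suppose that $B$ and $\kappa^r$ are at most $\log\Delta$, which is $n^{o(1)}$ by (A2). Theorem 9 with $a=\kappa^r/\vartheta$ then gives, for every $B$-flat $\pi$,

$$\mathbb E\big[G^r\mid\sigma,\sigma'\in E\big]\le2\exp(C_1B\kappa^r)\,\pi(E)^{-C_1r/\log n}. \tag{7}$$

**The law of $\sigma$.** Let $D$ be the largest permitted order. We show that the law $\pi$ of $\sigma$, given what the algorithm is shown, is $B$-flat with

$$B,\ \kappa^r\le\log\Delta\quad\text{and}\quad C_1B\kappa^r\le\frac r8\log\Delta\qquad(1\le r\le D). \tag{8}$$

In case (a), $\pi$ is uniform and $B=1$. For large $\Delta_0$, the last inequality holds at $r=1$ and at $r=D_*$. By convexity it holds in between.

In case (b), say $1/K_0\le K\le K_0$, and let $T$ be the set of additional groups. The posterior is $\pi(\sigma)\propto\prod_iK^T_{i\sigma(i)}$. Exchanging two values of $\sigma$ changes this weight by a factor of at most $B=K_0^{4|T|}$. Given $\sigma|_U$, the conditional probabilities of any two available values of $\sigma(i)$ are therefore within a factor $B$, so $\pi$ is $B$-flat. For small $c$ we have $B\kappa^D\le\sqrt{\log\Delta}$, which gives (8) for large $\Delta_0$. We condition on the data of $T$. This does not change the law of the other groups given $\sigma$.

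**One query.** Let $\mathcal L_{\sigma,\ell}$ be $\mathcal L_\sigma$ evaluated on group $\ell$. Given $\sigma$, the density of the $L$ groups with respect to the null law is

$$\sum_{V\subseteq[L]}\Pr(V\subseteq S)\prod_{\ell\in V}(\mathcal L_{\sigma,\ell}-1).$$

Terms with different $V$ are orthogonal, even for different permutations. Terms with $|V|>D$ are orthogonal to every statistic of order at most $D$. Let $\Lambda_\sigma$ be the sum of the terms with $1\le|V|\le D$. For every permitted query,

$$\mathbb E_\sigma F-\mathbb E_0F=\mathbb E_0\big[(F-\mathbb E_0F)\Lambda_\sigma\big].$$

Taking $\Delta_0>3$, we have $\Delta=L/k^2$. Since $\Pr(V\subseteq S)\le(k/L)^{|V|}$ and $G\ge1$,

$$\mathbb E_0[\Lambda_\sigma\Lambda_{\sigma'}]\le\sum_{r=1}^D\binom Lr\Big(\frac kL\Big)^{2r}(G-1)^r\le\sum_{r=1}^D\Big(\frac G\Delta\Big)^r.$$

Let $E$ be the set of $\sigma$ with $\mathbb E_\sigma F-\mathbb E_0F>\Delta^{-1/4}\mathrm{sd}_0(F)$. Put $c_1=1/(8C_1)$, and suppose that $\pi(E)\ge n^{-c_1\log\Delta}$. By (7) and (8), $\mathbb E[G^r\mid\sigma,\sigma'\in E]\le2\Delta^{r/4}$. Averaging over $\sigma\in E$ and applying Cauchy–Schwarz yields

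$$\Delta^{-1/2}<\mathbb E_0\Big[\big(\mathbb E_\pi[\Lambda_\sigma\mid\sigma\in E]\big)^2\Big]\le2\sum_{r\ge1}\Delta^{-3r/4}\le4\Delta^{-3/4}.$$

This is false for $\Delta\ge256$. The same argument applies to $-F$. So the answer $\mathbb E_0F$ is invalid with $\pi$-probability at most $2n^{-c_1\log\Delta}$.

**Adaptivity.** Fix the algorithm's random bits, and consider the queries it makes when every answer is $\mathbb E_0F$. This sequence does not depend on $\sigma$. If $c\le c_1/2$, a union bound shows that all these answers are valid with probability $1-o(1)$.

On that event, the output depends only on the random bits and on the groups shown, so detection fails. The number of groups shown is $o(\log n)$. The statement about matching therefore follows from Corollary 10(b), whose proof below does not use this theorem. ∎

## Proof of Proposition 8

Detection succeeds if, for every $\sigma$, some submitted query satisfies $\mathbb E_\sigma F-\mathbb E_0F>2\,\mathrm{sd}_0(F)$.

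**Order one.** Let $m=\lceil c_0^{-1}\log(20\Delta)\rceil$. Each of the at most $n^m$ injections $[m]\to[n]$ defines an $m$-plan. For each, query the number $F$ of groups that pass it. By Lemma 2, $\mathrm{sd}_0(F)\le(Le^{-c_0m})^{1/2}<k/4$. The injection $\sigma|_{[m]}$ gives a good plan. For it, the mean increases by at least $k(1-2e^{-c_0m})\ge k/2$.

**One query.** Let $D=\lceil(1+\varepsilon)D_*\rceil$, and define $m$ by $e^{-c_0m}=\Delta^{-3D}$. For $|T|=D$, let $\chi_T$ be the indicator that every $\ell\in T$ passes $\mathrm{Anchor}_m(T\setminus\{\ell\},[n])$.

If $T$ contains a noise group, Lemma 2 gives $\mathbb E\chi_T\le\Delta^{-3D}$. If $T\subseteq S$, we apply Lemma 3 with $\delta=1/(30D)$. Its hypotheses hold for large $\Delta$, because $\kappa^{D-1}\ge(\log\Delta)^{1+\varepsilon}/\kappa$, while $\delta^{-3}m=O(D^4\log\Delta)$ and $D=o(\log n)$. Together with Lemma 2, it gives

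$$\mathbb E\chi_T\ge1-D(3\delta+\Delta^{-3D})\ge0.8 .$$

Let $\mathsf E_\ell$ average over group $\ell$ under the noise law. Query

$$F=\sum_{|T|=D}\ \prod_{\ell\in T}(\mathrm{Id}-\mathsf E_\ell)\,\chi_T .$$

Under the null law, the summands are centered and mutually orthogonal, and each is an orthogonal projection of $\chi_T$. Thus $\mathrm{sd}_0(F)^2\le\binom LD\Delta^{-3D}$.

Given $\sigma$ and $S$, a summand has mean zero unless $T\subseteq S$. In that case, expanding the product shows that its mean is at least $0.8-2^D\Delta^{-3D}\ge1/2$. Since $k\ge D$ and $eD\le\Delta$,

$$\frac{(\mathbb E_\sigma F)^2}{\mathrm{sd}_0(F)^2}\ge\frac14\binom kD^2\binom LD^{-1}\Delta^{3D}\ge\frac14\Big(\frac{\Delta^2}{eD}\Big)^D>4 .\qquad∎$$

## Proof of Corollary 10

For (a), assumption (A2) gives $k/\log\log L\to\infty$, so Theorem 5 applies. When $\widehat S=S$, the assignment cost is the negative log-likelihood.

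For (b), fix $S$ and a set $U\subseteq[n]$ of size $u=\lceil\varepsilon n\rceil$. Consider the reference law in which the true pairs indexed by $U$ are drawn from $P_x\otimes P_y$ in every group. Under this law, given the data and $\sigma$ outside $U$, the restriction $\sigma|_U$ is uniform over $u!$ possibilities. So any estimator is correct on all of $U$ with probability at most $1/u!$.

The likelihood ratio of the true joint law of $\sigma$ and the data to the reference law has second moment $\kappa^{ku}\le n^{u/2}$. By Cauchy–Schwarz, the estimator is correct on $U$ with true probability at most

$$\big(n^{u/2}/u!\big)^{1/2}\le\big(e\sqrt n/u\big)^{u/2}.$$

Summing over the at most $2^n$ choices of $U$ gives $o(1)$. ∎
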